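# The Tight Trade-off between Parameter Uncertainty and Residual Ambiguity in Contextual Robust Inventory and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual robust optimization protects inventory and pricing decisions with an ellipsoid of size $\gamma$ for the demand coefficients and a Wasserstein ball of radius $\theta$ for the residuals. We study which pairs $(\gamma,\theta)$ make the robust value a lower confidence bound on out-of-sample profit. For well-conditioned historical prices, we determine the boundary of this region up to constants. Compared with the known guarantee, the size $\gamma$ needed to absorb extrapolation error falls by the square root of the number of regressors, and residual overfitting becomes a second-order term. For arbitrary designs, this size is of order $\sigma\sqrt{mN/S}$. Here $\sigma$ is the noise level, $N$ the number of products, $S$ the sample size, and $m$ the number of dyadic scales in the spectrum of the price design. The factor $\sqrt m$ is necessary.

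## 1 Introduction

A retailer sells $N$ products, observes $J$ covariates, and fits a linear demand model to $S$ observations. The paper *Managing Inventory and Pricing with Contextual Robust Optimization* (the CRO paper) hedges against errors in both the coefficients and the residual distribution. Its Theorem 1 shows that the robust value is a lower confidence bound when
$$
\gamma\in[0,\bar\gamma],\qquad \theta=\bar\theta+\Big(1+\max_{p\in\mathcal P}\|(u,p)\|_{\Sigma^{-1}}\Big)(\bar\gamma-\gamma). \tag{1}
$$
Put $d=J+N$ and $r=\sigma\sqrt{N/S}$. At a fixed confidence level, $\bar\gamma$ is of order $\sqrt d\,r$, and $\bar\theta$ decays as $S^{-1/\max\{N,2\}}$ for $N\ne2$.

For the same model and estimator, we show that it suffices to take
$$
\theta\ \ge\ Cr+\bar\kappa\,\big(Cr-\gamma/\sqrt m\big)^+ +C\sqrt{d/S}\,\big(C\sqrt d\,r-\gamma\big)^+ . \tag{2}
$$
The extrapolation distance $\bar\kappa$ is at most the multiplier in (1). The number $m$ is at most $N$, and at most logarithmic in the condition number of the price design. Our contributions are as follows.

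1. **Parameter uncertainty.** Extrapolation error vanishes once $\gamma$ is of order $\sqrt m\,r$, rather than $\sqrt d\,r$. This size does not depend on the number of covariates, and the ellipsoid need not contain the true coefficients.
2. **Residual overfitting.** The remaining gap $\bar\gamma-\gamma$ is charged at rate $\sqrt{d/S}$, whereas the rate in (1) is at least one. No density is assumed.
3. **Tightness.** Each of the three terms in (2) is necessary, even to certify only the optimal decision. The threshold $\sqrt m\,r$ is optimal for every $m$.

### 1.1 Related Literature

Kannan et al. (2024) and, with decision dependence, Zhu et al. (2024) size a Wasserstein ball by adding the prediction error, the in-sample estimation error, and a concentration radius. They have no parameter set, and the estimation error enters at first order. The pessimistic rules of Li et al. (2022) use parameter sets that contain the truth.

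Radii of order $S^{-1/2}$ are known for directly observed samples (Gao 2023, Le and Malick 2024), so we claim no novelty for the first term of (2). Substituting such a radius for $\bar\theta$ leaves the second term of (1) unchanged, and that term is the one we improve.

Mammen (1996) found a bias in the empirical distribution of residuals that dominates sampling error when $d^2/S\to\infty$. Our third term is a one-sided, finite-sample counterpart. Slawski et al. (2015) analyze least squares over the semidefinite cone. Batlle et al. (2023) show that constraints can invalidate confidence bounds obtained by optimizing over a ball of dimension-free size. Our factor $\sqrt m$ quantifies this effect for the semidefinite constraint in pricing, which is the main technical difficulty here.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\circ$ for the entrywise product. Positive universal constants are denoted by $C,C_0,c_0,c_1,c_2$.

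## 2 The CRO Model

We take the model and statement (1) from the proofs in the CRO paper's online appendix. We use the Euclidean transport cost and read its constraint $B\preceq0$ as requiring symmetry, as in its Appendix A.1. Let
$$
\Omega=\{\Lambda=(A,B): A\in\mathbb R^{N\times J},\ B=B^\top\preceq0\}.
$$
The data are covariate–price vectors $x_s=(\hat u_s,\hat p_s)$ and demands $\hat v_s=\Lambda^\star x_s+\epsilon_s$ for $s\in[S]$. Let $\Sigma=S^{-1}\sum_sx_sx_s^\top$ and $\|\Lambda\|_\Sigma^2=\operatorname{tr}(\Lambda\Sigma\Lambda^\top)$.

**Assumption 1.** *The $x_s$ are deterministic, $\Sigma\succ0$, and $\Lambda^\star\in\Omega$. The errors are i.i.d. with $\mathbb E\exp(\psi^\top\epsilon_s)\le\exp(\sigma^2\|\psi\|^2/2)$ for all $\psi\in\mathbb R^N$.*

Let $\hat\Lambda$ be the least-squares estimator over $\Omega$, and let $\mathcal W(\gamma)=\{\Lambda\in\Omega:\|\Lambda-\hat\Lambda\|_\Sigma\le\gamma\}$. Let $\mathcal F(\Lambda,\theta)$ be the type-1 Wasserstein ball on $\mathbb R^N$ of radius $\theta$ around the empirical distribution of $\hat v_s-\Lambda x_s$.

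Fix a covariate $u$ and write $x=(u,p)$. Prices $p$ and inventories $q$ lie in compact sets $\mathcal P$ and $\mathcal Q$. With emergency and ordering costs $g,c\ge0$, the profit at demand $v$ is
$$
\varphi_{p,q}(v)=p^\top v-g^\top(v-q)^+-c^\top q .
$$
The true, empirical and robust profits are
$$
\zeta(p,q)=\mathbb E\,\varphi_{p,q}(\Lambda^\star x+\epsilon_1),\qquad
\hat\zeta(\Lambda,p,q)=\frac1S\sum_s\varphi_{p,q}\big(\hat v_s+\Lambda(x-x_s)\big),
$$
$$
Z_{\gamma,\theta}(p,q)=\inf_{\Lambda\in\mathcal W(\gamma),\ \mathbb P\in\mathcal F(\Lambda,\theta)}\mathbb E_{\mathbb P}\,\varphi_{p,q}(\Lambda x+\tilde\epsilon).
$$
The CRO model maximizes $Z_{\gamma,\theta}$ over $\mathcal P\times\mathcal Q$. We write $Z(\gamma,\theta)$ for its value and $(p^\dagger,q^\dagger)$ for a maximizer. The following identity is standard (Mohajerin Esfahani and Kuhn 2018).

**Lemma 1.** *Let $L_n=\max\{|p_n|,|p_n-g_n|\}$ and $L(p)=(\sum_nL_n^2)^{1/2}$. Then*
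$$
Z_{\gamma,\theta}(p,q)=\min_{\Lambda\in\mathcal W(\gamma)}\hat\zeta(\Lambda,p,q)-\theta L(p).
$$

Two features of the design enter our results. The first is the *extrapolation distance*
$$
\kappa(p)=\|\Sigma^{-1/2}(x-\bar x)\|,\qquad \bar x=S^{-1}\textstyle\sum_sx_s,\qquad\bar\kappa=\max_{p\in\mathcal P}\kappa(p).
$$
Since $\bar x\bar x^\top\preceq\Sigma$, we have $\kappa(p)\le1+\|x\|_{\Sigma^{-1}}$.

For the second, let $V=\Sigma_{pp}-\Sigma_{pu}\Sigma_{uu}^{-1}\Sigma_{up}$ be the price variation unexplained by the covariates, and let $T=V^{1/2}$. The *number of scales* $m$ counts the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain an eigenvalue of $T$. Thus $m\le\min\{N,\,2+\log_4\operatorname{cond}(V)\}$.

## 3 Performance Guarantees and Optimality

This section treats the two sources of error in turn and then combines them. Assumption 1 holds throughout, and all proofs are in Appendix A. Given $\delta\in(0,1)$, put $\ell=\log(e/\delta)$ and $\nu=\sigma/\sqrt S$. For a sufficiently large universal $C$, define
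$$
\theta_0=C\nu\sqrt{N\ell},\quad \gamma_1=C\nu\sqrt{N+\ell},\quad\gamma_2=C\nu\sqrt{Nd+\ell},\quad\eta=\min\Big\{2,\ C\sqrt{\tfrac{d+\ell}S}\Big\}.
$$

### 3.1 Parameter Uncertainty

To certify a given price, $\mathcal W(\gamma)$ only needs coefficients that extrapolate correctly to that price. Such coefficients exist close to the estimator.

**Proposition 1.** *With probability at least $1-\delta$, the following hold for all $p\in\mathbb R^N$:*

*(i) $\|\hat\Lambda-\Lambda^\star\|_\Sigma\le\gamma_2/2$.*

*(ii) $\|(\hat\Lambda-\Lambda^\star)(x-\bar x)\|\le\gamma_1\kappa(p)$.*

*(iii) Some $\Lambda\in\mathcal W(\sqrt m\,\gamma_1)$ satisfies $\Lambda(x-\bar x)=\Lambda^\star(x-\bar x)$.*

### 3.2 Residual Ambiguity

Because profit is concave in demand, errors in the residuals can make the empirical profit only slightly optimistic.

**Proposition 2.** *With probability at least $1-\delta$, for all $p,q$ and all $\Lambda=\Lambda^\star+\Delta$,*
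$$
|\hat\zeta(\Lambda^\star,p,q)-\zeta(p,q)|\le L(p)\theta_0, \tag{3}
$$
$$
\hat\zeta(\Lambda,p,q)-\hat\zeta(\Lambda^\star,p,q)\le L(p)\big(\|\Delta(x-\bar x)\|+\eta\|\Delta\|_\Sigma\big). \tag{4}
$$

### 3.3 Finite-Sample Guarantee

**Theorem 1.** *For every $N\ge1$, with probability at least $1-\delta$, we have $\zeta(p,q)\ge Z_{\gamma,\theta}(p,q)$ simultaneously for all $p,q$ and all $\gamma,\theta\ge0$ such that*
$$
\theta\ \ge\ \theta_0+\kappa(p)\big(\gamma_1-\gamma/\sqrt m\big)^++\eta\,(\gamma_2-\gamma)^+. \tag{5}
$$
*In particular, $\zeta(p^\dagger,q^\dagger)\ge Z(\gamma,\theta)$ whenever (5) holds with $\bar\kappa$ in place of $\kappa(p)$.*

The guarantee covers all decisions, so it also applies to conservative approximations such as the CRO paper's semidefinite program. The event does not depend on $g$, so it covers the lost-sales model $g=p\ge0$ as well. It also gives a convergence rate that depends on extrapolation only at the true optimum.

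**Corollary 1.** *Let $(p^\star,q^\star)$ maximize $\zeta$, with value $\zeta^\star$. Take $\gamma=\sqrt m\,\gamma_1$ and $\theta=\theta_0+\eta\gamma_2$. With probability at least $1-\delta$,*
$$
\zeta^\star-\zeta(p^\dagger,q^\dagger)\le\zeta^\star-Z(\gamma,\theta)\le C\,L(p^\star)\,\nu\sqrt{N\ell}\,\big(\sqrt m\,\kappa(p^\star)+\sqrt d\big).
$$

## 4 Tightness of the Guarantee

Fix $N\ge1$, $J\ge2$, $S\ge d$ and $\sigma>0$, and recall that $r=\nu\sqrt N$. An *instance* specifies all remaining data of Section 2 subject to Assumption 1. Call $(\gamma,\theta)$ *valid* for a class if $\mathbb P[\zeta(p^\dagger,q^\dagger)\ge Z(\gamma,\theta)]\ge7/8$ for every instance in it.

**Theorem 2.** *(a) Let $\kappa_0>0$. If $(\gamma,\theta)$ is valid for the instances with one scale and $\bar\kappa\le\kappa_0$, then*
$$
\theta\ \ge\ \max\Big\{\frac r4,\ \ \kappa_0\Big(\frac r4-\gamma\Big),\ \ \frac15\sqrt{\frac dS}\Big(\frac{\sqrt d\,r}3-\gamma\Big)\Big\}.
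$$
*(b) Let $m\in[N]$. If $(\gamma,\theta)$ is valid for the instances with at most $m$ scales and unrestricted $\bar\kappa$, then $\gamma\ge c_0\sqrt m\,r$.*

Fix $\delta\le1/8$. For bounded $m$, Theorems 1 and 2 give the same boundary up to the constants in it. For every $m$, the smallest valid radius at $\gamma=0$ is of order $r(1+\kappa_0+d/\sqrt S)$. The smallest $\gamma$ that admits a radius independent of extrapolation is of order $\sqrt m\,r$.

## 5 Conclusion

Extrapolation and residual overfitting trade against parameter uncertainty at different rates, and separating them gives a tight guarantee. The lower bounds are worst-case statements at fixed confidence, and our constants are not optimized. For unbounded $m$, we have not determined the boundary for $\gamma$ between the orders $r$ and $\sqrt m\,r$.

## Appendix A Proofs

Call a random matrix $G$ *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle X,G\rangle}\le e^{\nu^2\|X\|_F^2/2}$ for all $X$. We use five standard facts.

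* **(F1)** A $\nu$-sub-Gaussian $a\times b$ matrix has spectral norm at most $C\nu\sqrt{a+b+\ell}$ with probability at least $1-\delta$. This is the net argument of Vershynin (2018, Section 4.4).
* **(F2)** Let $G$ be $\nu$-sub-Gaussian in a Euclidean space, and let $\mathcal V$ be a subset of the unit sphere with covering numbers $\mathcal N(\varepsilon)$. With probability at least $1-\delta$,
$$\sup_{X\in\mathcal V}|\langle X,G\rangle|\le C\nu\Big(\int_0^2\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+\sqrt\ell\Big)$$
(Vershynin 2018, Theorem 8.1.6).
* **(F3)** Any $n\ge n_0$ polynomials of degree at most two in $n_0$ variables realize at most $(8en/n_0)^{n_0}$ sign patterns in $\{\pm1\}^n$ (Warren 1968).
* **(F4)** Given $X\succeq0$ and a subspace $\mathcal Y$, we can write $X=X_1+X_2$ with $X_1,X_2\succeq0$, $\operatorname{rank}X_1\le\dim\mathcal Y$ and $X_2\mathcal Y=0$. Take $X_1=X^{1/2}\Pi X^{1/2}$, where $\Pi$ projects onto $X^{1/2}\mathcal Y$.
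* **(F5)** For a random variable $X\ge0$ and $a\in(0,1)$, we have $\mathbb P[X>a\mathbb EX]\ge(1-a)^2(\mathbb EX)^2/\mathbb EX^2$ (Paley–Zygmund).

**Proof of Lemma 1.** The function $\varphi_{p,q}$ is a minimum of affine functions with slopes $p-g\circ z$, $z\in\{0,1\}^N$. The largest slope has norm $L(p)$, so $\varphi_{p,q}$ is $L(p)$-Lipschitz, which gives "$\ge$".

For the converse, assume $L(p)>0$ and let $a$ be a slope of that norm. Moving mass $\varepsilon$ of one atom by $-\theta a/(\varepsilon\|a\|)$ costs at most $\theta$. It lowers the expectation by at least $\theta L(p)-O(\varepsilon)$. Let $\varepsilon\to0$. $\square$

**Proof of Proposition 1.**

*Step 1: Orthogonal coordinates.* Let $\Psi=\Sigma_{pu}\Sigma_{uu}^{-1}$. Give a vector $(b_u,b_p)$ the coordinates
$$\alpha=\Sigma_{uu}^{-1/2}b_u,\qquad \beta=T^{-1}(b_p-\Psi b_u).$$
Its squared $\Sigma^{-1}$-norm is $\|\alpha\|^2+\|\beta\|^2$. Give $\Lambda=(A,B)$ the coordinates $\Gamma=(A+B\Psi)\Sigma_{uu}^{1/2}$ and $M=-B$. Then
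$$
\Lambda(b_u,b_p)=\Gamma\alpha-MT\beta,\qquad\|\Lambda\|_\Sigma^2=\|\Gamma\|_F^2+\|MT\|_F^2 .
$$
The coordinates $(\alpha_s,\beta_s)$ of the $x_s$ have identity second moment. Hence the pair
$$
G_1=S^{-1}\textstyle\sum_s\epsilon_s\alpha_s^\top,\qquad G_2=-S^{-1}\sum_s\epsilon_s\beta_s^\top
$$
is jointly $\nu$-sub-Gaussian. Least squares minimizes $\|\Gamma-\Gamma^\star-G_1\|_F^2+\|(M-M^\star)T-G_2\|_F^2$ subject to $M\succeq0$. Thus $\hat\Gamma=\Gamma^\star+G_1$. Since projection onto a convex set is nonexpansive, $\|\hat\Lambda-\Lambda^\star\|_\Sigma\le\|(G_1,G_2)\|_F$.

On symmetric matrices, define $\Phi(X)=(VX+XV)/2$, so that $\langle\Phi(X),X'\rangle=\langle XT,X'T\rangle$. Its inverse is
$$
\Phi^{-1}(X)=2\int_0^\infty e^{-tV}Xe^{-tV}\,dt, \tag{6}
$$
which preserves positive semidefiniteness. The dual of the norm $\|XT\|_F$ is $\|X\|_*=\langle X,\Phi^{-1}(X)\rangle^{1/2}$. By (6), $0\preceq X\preceq X'$ implies $\|X\|_*\le\|X'\|_*$.

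Set
$$
D=\hat M-M^\star,\quad D_0=\Phi^{-1}\big(\tfrac12(G_2T+TG_2^\top)\big),\quad W=D-D_0,\quad Y=\Phi(W).
$$
Here $D_0$ is the error when only symmetry is imposed. Optimality over the semidefinite cone gives
$$
Y\succeq0,\qquad \hat MY=0,\qquad\text{and hence}\quad W\succeq0. \tag{7}
$$
The matrix $D_0T$ is the orthogonal projection of $G_2$ onto $\{XT:X=X^\top\}$, so it is $\nu$-sub-Gaussian. Consequently $\mathbb Ee^{\langle X,D_0\rangle}\le e^{\nu^2\|X\|_*^2/2}$ for symmetric $X$.

*Step 2: Low-rank test matrices.* Let $\mathcal V_k=\{X\succeq0:\operatorname{rank}X\le k,\ \|X\|_*=1\}$ and $n_0=kN$. We bound its covering numbers independently of $T$, using the random separation argument of Dudley (1978).

Take $K\ge2$ points of $\mathcal V_k$ at pairwise $\|\cdot\|_*$-distance at least $\varepsilon$. A standard Gaussian linear functional on this Euclidean space takes opposite signs at two given points with probability at least $\varepsilon/\pi$. With $n=n_0+\lceil2\pi\varepsilon^{-1}\log K\rceil$ independent functionals, some pair remains unseparated with probability at most $\frac12K^2e^{-n\varepsilon/\pi}<1$. So some $n$ functionals give the points $K$ distinct strict sign patterns.

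Writing $X=UU^\top$ with $U\in\mathbb R^{N\times k}$ makes these functionals quadratic in $n_0$ variables. By (F3), $y=K^{1/n_0}$ satisfies $y\le8e(2+2\pi\varepsilon^{-1}\log y)$. Since $\log y\le\sqrt y$, we obtain $K\le(C/\varepsilon^2)^{kN}$.

Put $\rho=C_0\nu\sqrt{N+\ell}$. Let $\alpha$ be the first coordinate block of $x-\bar x$, which does not depend on $p$. By (F1), (F2) and a union bound, the following event $\mathcal G$ has probability at least $1-\delta$:
$$
\|G_1\alpha\|\le\rho\|\alpha\|,\qquad\|D_0T\|\le\rho,\qquad\|(G_1,G_2)\|_F\le C_0\nu\sqrt{Nd+\ell},
$$
$$
|\langle X,D_0\rangle|\le\sqrt k\,\rho\,\|X\|_*\quad\text{for all }X\succeq0\text{ of rank at most }k,\ \ k\in\{1,m\}. \tag{8}
$$
We work on $\mathcal G$. Claim (i) is immediate.

*Step 3: A spectral bound.* We first show that
$$
a^\top Ya\le\rho\,\|a\|\,\|Ta\|\qquad\text{for all }a\in\mathbb R^N. \tag{9}
$$
Assume $a^\top Ya>0$ and put $y=Ya/\sqrt{a^\top Ya}$. Cauchy–Schwarz gives $yy^\top\preceq Y$. By (7), $\hat My=0$, so $y^\top Dy=-y^\top M^\star y\le0$. Using (6) and (8),
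$$
\|yy^\top\|_*^2=y^\top\Phi^{-1}(yy^\top)y\le y^\top Wy\le-y^\top D_0y\le\rho\|yy^\top\|_* .
$$
Thus $\|yy^\top\|_*\le\rho$, and $a^\top Ya=\langle yy^\top,aa^\top\rangle\le\rho\|aa^\top T\|_F$. This is (9).

Let $P_j$ be the spectral projector of $T$ for $[2^j,2^{j+1})$. Since $Y\succeq0$, (9) gives $\|P_iYP_j\|\le2\rho\,2^{(i+j)/2}$. By (6),
$$
\|P_iWTP_j\|\le\frac{2}{4^i+4^j}\cdot2\rho\,2^{(i+j)/2}\cdot2^{j+1}\le8\rho\,2^{-|i-j|/2}.
$$
As $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, the Schur test yields
$$
\|WT\|\le48\rho,\qquad\|DT\|\le49\rho. \tag{10}
$$
If $(\alpha,\beta)$ are the coordinates of $x-\bar x$, then $\|G_1\alpha-DT\beta\|\le50\rho\,\kappa(p)$. This proves (ii).

*Step 4: Correcting one direction inside the cone.* Let $b=T\beta$ and $\mathcal Y=\operatorname{span}\{P_jb\}_j$, so that $b\in\mathcal Y$ and $\dim\mathcal Y\le m$. Let $R$ project onto $\mathcal Y$, and put $Q=I-R$. Both projectors commute with $T_0=\sum_j2^jP_j$. In both the spectral and Frobenius norms, $\|XT_0\|\le\|XT\|\le2\|XT_0\|$.

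By (F4), write $M^\star=M_1+M_2$ with $M_1,M_2\succeq0$, $\operatorname{rank}M_1\le m$ and $M_2=QM_2Q$. Put $H=M_2+QDQ$. Let $E$ minimize $\|ET_0\|_F$ over symmetric matrices with $H+E\succeq0$. The matrix $QEQ$ is feasible and has no larger norm, so $E=QEQ$ by uniqueness.

Let $X=(T_0^2E+ET_0^2)/2$. Then $X=QXQ$, and optimality gives $X\succeq0$ and $\langle X,H+E\rangle=0$. Also $\|X\|_*\le\|ET_0\|_F$, since $\langle X,X'\rangle=\langle ET_0,X'T_0\rangle$ for symmetric $X'$.

Apply (F4) to $X$ and the range of $M_1$. This gives $X=X_1+X_2$ with $\operatorname{rank}X_1\le m$ and $X_2M_1=0$. Since $0\preceq X_i\preceq X$, we have $X_i=QX_iQ$. Therefore
$$
\langle X_2,H\rangle=\langle X_2,M_2+D\rangle=\langle X_2,\hat M\rangle\ge0,
$$
$$
\langle X_1,H\rangle=\langle X_1,M_2+W+D_0\rangle\ge-\sqrt m\,\rho\|X_1\|_*\ge-\sqrt m\,\rho\|X\|_* .
$$
Hence $\|ET_0\|_F^2=\langle X,E\rangle=-\langle X,H\rangle\le\sqrt m\,\rho\|ET_0\|_F$, and so $\|ET_0\|_F\le\sqrt m\,\rho$.

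Define $M=M^\star+QDQ+E=M_1+(H+E)$. Then $M\succeq0$ and $Mb=M^\star b$. Moreover, $M-\hat M=E-RD-QDR$. The last two terms have rank at most $m$, so (10) and $RT_0=T_0R$ give
$$
\|(M-\hat M)T\|_F\le2(1+49+49)\sqrt m\,\rho .
$$
Finally, set $\Gamma=\hat\Gamma-G_1\alpha\alpha^\top/\|\alpha\|^2$, or $\Gamma=\hat\Gamma$ if $\alpha=0$. Then $\Gamma\alpha=\Gamma^\star\alpha$ and $\|\Gamma-\hat\Gamma\|_F\le\rho$. The pair $(\Gamma,M)$ proves (iii) once $\gamma_1\ge200\rho$. $\square$

**Proof of Proposition 2.** Let $F_n$ and $\hat F_n$ be the true and empirical distribution functions of the $n$th error coordinate, and put $U_n=\int|\hat F_n-F_n|$. The profit is a sum of $L_n$-Lipschitz functions of single coordinates. So the left side of (3) is at most $L(p)(\sum_nU_n^2)^{1/2}$.

Since $F_n(t)(1-F_n(t))\le e^{-t^2/2\sigma^2}$, we have
$$\mathbb EU_n\le S^{-1/2}\int\sqrt{F_n(1-F_n)}\le2\sqrt\pi\,\nu.$$
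Also, $U_n$ is $S^{-1}$-Lipschitz in each $\epsilon_{sn}$. As in Kontorovich (2014), symmetrization with an independent copy $\epsilon'_{sn}$ bounds the conditional moment generating function of each Doob martingale difference by
$$\mathbb E\cosh\big(\lambda(\epsilon_{sn}-\epsilon'_{sn})/S\big)\le e^{\lambda^2\sigma^2/S^2}.$$
Hence $\xi_n=(U_n-\mathbb EU_n)^+$ satisfies $\mathbb P[\xi_n>t]\le e^{-t^2/4\nu^2}$, and so $\mathbb Ee^{\xi_n^2/8\nu^2}\le2$. By Jensen's and Markov's inequalities, $N^{-1}\sum_n\xi_n^2\le8\nu^2\log(4/\delta)$ with probability at least $1-\delta/2$. This proves (3).

For (4), put $w_s=\Sigma^{-1/2}(x_s-\bar x)$, so that $\sum_sw_s=0$ and $S^{-1}\sum_sw_sw_s^\top\preceq I$. Define
$$
h_n(t)=S^{-1}\textstyle\sum_s\mathbf 1\{\epsilon_{sn}>t\}\,w_s .
$$
Then $\mathbb Eh_n(t)=0$ and $\|h_n(t)\|\le1$.

Fix a unit vector $\psi$ and symmetrize with Rademacher signs. After the errors are sorted, the supremum over $t$ is at most the largest partial sum of independent signed weights, whose squares add to at most $1/S$. Doob's $L^2$ inequality gives
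$$
\mathbb E\exp\big(\lambda\sup_t\psi^\top h_n(t)\big)\le4e^{2\lambda^2/S}\qquad(\lambda>0).
$$
Apply Chernoff's bound and a union bound over $n$ and a $\frac12$-net of size $5^d$. With probability at least $1-\delta/2$, we obtain $\|h_n(t)\|\le\eta/2$ for all $n$ and $t$.

Now let $t=q-\Lambda^\star x$ and $z_{sn}=\mathbf 1\{\epsilon_{sn}>t_n\}$. The vector $a_s=p-g\circ z_s$ is a supergradient of $\varphi_{p,q}$ at $\Lambda^\star x+\epsilon_s$. With $\bar a=S^{-1}\sum_sa_s$, the left side of (4) is therefore at most
$$
\frac1S\sum_sa_s^\top\Delta(x-x_s)=\bar a^\top\Delta(x-\bar x)+\sum_ng_n\,e_n^\top\Delta\Sigma^{1/2}h_n(t_n).
$$
Since $\|\bar a\|\le L(p)$ and $\|g\|\le2L(p)$, Cauchy–Schwarz gives (4). $\square$

**Proof of Theorem 1.** Apply Propositions 1 and 2 with $\delta/2$, which changes only the universal constant. Fix $p$ and put $b=x-\bar x$. Let $\Lambda_1$ be the $\|\cdot\|_\Sigma$-projection of $\hat\Lambda$ onto the closed convex set $\{\Lambda\in\Omega:\Lambda b=\Lambda^\star b\}$, which contains $\Lambda^\star$.

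Write $d_1=\|\hat\Lambda-\Lambda_1\|_\Sigma$ and $d_2=\|\Lambda_1-\Lambda^\star\|_\Sigma$. Both are at most $\|\hat\Lambda-\Lambda^\star\|_\Sigma$. Proposition 1 therefore gives $d_1+d_2\le\gamma_2$ and $d_1\le\sqrt m\,\gamma_1$.

Follow the polygonal path $\hat\Lambda\to\Lambda_1\to\Lambda^\star$ for length $\min\{\gamma,d_1+d_2\}$, and call the endpoint $\Lambda=\Lambda^\star+\Delta$. Then $\Lambda\in\mathcal W(\gamma)$ and $\|\Delta\|_\Sigma\le(\gamma_2-\gamma)^+$. If $\gamma\ge d_1$, then $\Delta b=0$. Otherwise,
$$
\|\Delta b\|=(1-\gamma/d_1)\|(\hat\Lambda-\Lambda^\star)b\|\le\kappa(p)(\gamma_1-\gamma/\sqrt m).
$$
In either case, (3)–(5) give $\hat\zeta(\Lambda,p,q)\le\zeta(p,q)+\theta L(p)$. Lemma 1 completes the proof. $\square$

**Proof of Corollary 1.** The first inequality is Theorem 1. On its event, Lipschitz continuity and (3) give, for every $\Lambda=\Lambda^\star+\Delta\in\mathcal W(\gamma)$ and $x=(u,p^\star)$,
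$$
\zeta^\star-\hat\zeta(\Lambda,p^\star,q^\star)\le L(p^\star)\big(\theta_0+\|\Delta(x-\bar x)\|+\|\Delta\|_\Sigma\big).
$$
The two norms are at most $\kappa(p^\star)(\gamma_1+\gamma)$ and $\gamma_2+\gamma$. Apply Lemma 1, using $\eta\le2$ and $m\le d$. $\square$

**Proof of Theorem 2.** Since $S\ge d$, we can choose vectors $(\hat u_s,\beta_s)\in\mathbb R^d$ with first entry $1$ and identity second moment. All their other entries then average to zero. Given $\bar p$ and $T\succ0$, set $\hat p_s=\bar p+T\beta_s$. This design has $V=T^2$ and $\bar x=(e_1,\bar p)$, and its coordinates in the proof of Proposition 1 are $(\hat u_s,\beta_s)$. We keep the notation of that proof, put $\bar\epsilon=S^{-1}\sum_s\epsilon_s$, and take $\mathcal Q=\{0\}$ and $c=0$ throughout.

*Part (a), first two terms.* Fix $t\in[0,\kappa_0)$. Take $\mathcal N(0,\sigma^2I)$ errors and
$$\Lambda^\star=0,\quad g=0,\quad \mathcal P=[0,1]^N,\quad u=e_1+te_2,\quad \bar p=0,\quad T=\tau I.$$
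Then $\zeta\equiv0$ and $\kappa(p)^2=t^2+\|p\|^2/\tau^2$, so $\bar\kappa\le\kappa_0$ for large $\tau$.

The vector $\xi=G_1(e_1+te_2)$ has law $\mathcal N(0,\nu^2(1+t^2)I)$. Lemma 1 gives
$$
Z_{\gamma,\theta}(p,0)\ge p^\top\xi-p^\top\hat Mp-(\theta+\gamma\kappa(p))\|p\| .
$$
If $\|\xi^+\|>\theta+\gamma t$, a small positive multiple of $\xi^+$ makes this positive, and the guarantee fails.

The variable $\|\xi^+\|^2/(\nu^2(1+t^2))$ has mean $N/2$ and variance $5N/4$. By (F5), it exceeds $N/16$ with probability at least $49/384>1/8$. Validity thus forces $\theta+\gamma t\ge\frac r4\sqrt{1+t^2}$. Take $t=0$, and then let $t\uparrow\kappa_0$.

*Part (a), third term.* Let the error coordinates be independent and uniform on $\{\pm\sigma\}$. Take
$$T=I,\quad \bar p=\mathbf 1,\quad \mathcal P=\{\mathbf 1\},\quad u=e_1,\quad g=2\cdot\mathbf 1,\quad \Lambda^\star=(\lambda\mathbf 1e_1^\top,-\lambda I).$$
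Then $x=\bar x$, $\Lambda^\star x=0$, $\varphi(v)=-\|v\|_1$, $L=\sqrt N$ and $\zeta=-N\sigma$. The errors are bounded, so the cone constraint is never active when $\lambda$ is large.

Let $\mathcal H\subset\mathbb R^{NS}$ consist of the vectors $(\Delta(x_s-\bar x))_s$, where $\Delta$ has a symmetric price block. Its dimension is
$$k=N(J-1)+N(N+1)/2\ge Nd/2.$$
The intercept directions are orthogonal to $\mathcal H$. Hence $((\hat\Lambda-\Lambda^\star)(x_s-\bar x))_s$ is the orthogonal projection of $(\epsilon_s)_s$ onto $\mathcal H$. Denote its squared norm by $\sigma^2X$. Then $\mathbb EX=k$ and $\operatorname{Var}X\le2k$, so (F5) gives $\mathbb P[X>Nd/6]\ge4/27>1/8$.

For $\Lambda\in\mathcal W(\gamma)$, the demand scenarios are $v_s=\epsilon_s-(\Lambda-\Lambda^\star)(x_s-\bar x)$. Pythagoras' theorem gives $S^{-1}\sum_s\|v_s\|^2\le N\sigma^2-\nu^2X+\gamma^2$. Using $|y|\le\sigma/2+y^2/(2\sigma)$, we obtain
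$$
Z(\gamma,\theta)-\zeta\ge\frac{\nu^2X-\gamma^2}{2\sigma}-\theta\sqrt N .
$$
With $R_0=\nu\sqrt{Nd/6}$, validity forces $\theta\ge(R_0^2-\gamma^2)/(2\sigma\sqrt N)$. For $\gamma\le R_0$, this is at least $\sqrt{d/(24S)}\,(R_0-\gamma)$, which implies the claim. For $\gamma>R_0$, the claim is trivial.

*Part (b).* Letting $\kappa_0\to\infty$ in (a) gives $\gamma\ge r/4$. We may therefore assume that $m\ge2$ and that $N$ exceeds a large universal constant. We construct an instance in which the cone constraint biases many diagonal entries of $\hat M$ upward, and a single price vector adds up these biases.

Let $h=\min\{m-1,\lfloor N/4\rfloor\}\ge m/8$ and $T=\operatorname{diag}(\tau,\tau^2,\dots,\tau^h,1,\dots,1)$ with $\tau>1$. This design has at most $m$ scales. For symmetric $X$, write $\tilde X=T^{1/2}XT^{1/2}$. This matrix is symmetric and similar to $XT$, and
$$
\|\tilde X\|\le\|XT\|,\qquad\tilde X_{ii}=(XT)_{ii},\qquad|\tilde X_{ij}|\le\tau^{-1/2}\|XT\|\quad(i<j\le h). \tag{11}
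$$
Sums over $i$ below run over $[h]$. Put $i'=h+i$ and $z_i=e_i+e_{i'}$, and let $\Pi$ project onto the last $N-2h\ge N/2$ coordinates. Take $\mathcal N(0,\sigma^2I)$ errors, $A^\star=0$, $g=0$, $u=e_1$, and
$$
\tilde M^\star=\lambda\sum_i(e_i-e_{i'})(e_i-e_{i'})^\top,\quad p=T^{1/2}\sum_ie_i,\quad\mathcal P=\{p\},\quad\bar p=(1+\mu)p .
$$
The deterministic numbers $\lambda,\tau,\mu$ will be chosen large, in that order.

The upper-triangular entries of $\tilde D_0$ are independent centered Gaussians. Their variance is $\nu^2$ on the diagonal and $\nu^2T_{aa}T_{bb}/(T_{aa}^2+T_{bb}^2)$ at position $(a,b)$ off it. Thus the last $N-2h$ entries of the vectors $\tilde D_0z_i$ are jointly independent, each with variance at least $\nu^2/2$.

Take $\delta=1/4$, so that $\rho\le C\nu\sqrt N$. By Chebyshev's inequality, with probability at least $1/2$, the event $\mathcal G$ holds together with
$$
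\sum_i\|\Pi\tilde D_0z_i\|^2\ge\frac{\nu^2hN}8,\quad\Big|\sum_iz_i^\top\tilde D_0z_i\Big|+\Big|\sum_i(\tilde D_0)_{ii}\Big|\le C\nu h,\quad p^\top\bar\epsilon\ge-C\nu\|p\|. \tag{12}
$$
We work on this event.

Every $X\succeq0$ satisfies $\|\Pi Xz\|^2\le\|\Pi X\Pi\|\,z^\top Xz$. Apply this to $\tilde M^\star+\tilde D\succeq0$ and to $\tilde W\succeq0$, noting that $\tilde M^\star z_i=0$ and $\tilde M^\star\Pi=0$. With (10), (11) and $D_0=D-W$, this gives
$$
\|\Pi\tilde D_0z_i\|^2\le98\rho\,\big(z_i^\top\tilde D_0z_i+2z_i^\top\tilde Wz_i\big).
$$
By (12), for large $N$,
$$
\sum_iz_i^\top\tilde Wz_i\ge c_1\nu h\sqrt N. \tag{13}
$$

The matrix $Y'=T^{-1/2}YT^{-1/2}$ is positive semidefinite and has the same diagonal as $\tilde W$. By (7) and (10),
$$
\lambda\sum_i(e_i-e_{i'})^\top Y'(e_i-e_{i'})=\langle Y,M^\star\rangle=-\langle WT,DT\rangle\le49^2N\rho^2 .
$$
Positive semidefiniteness also gives
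$$z_i^\top\tilde Wz_i\le2Y'_{ii}+2Y'_{i'i'},\qquad Y'_{i'i'}\le2Y'_{ii}+2(e_i-e_{i'})^\top Y'(e_i-e_{i'}).$$
Hence the left side of (13) is at most $6\sum_i\tilde W_{ii}+4\cdot49^2N\rho^2/\lambda$. For large $\lambda$ and $N$, (12) and (13) yield
$$\sum_i\tilde D_{ii}\ge c_2\nu h\sqrt N.$$

Suppose $\gamma\le\frac12c_2\nu\sqrt{hN}$. Every $\Lambda\in\mathcal W(\gamma)$ has $\|(M-\hat M)T\|_F\le\gamma$. So by (11), for large $\tau$,
$$
p^\top(M-M^\star)p\ge c_2\nu h\sqrt N-\sqrt h\,\gamma-h^2\tau^{-1/2}(49\rho+\gamma)\ge\tfrac14c_2\nu h\sqrt N .
$$
Since $x-\bar x=(0,-\mu p)$, Lemma 1 gives
$$
Z(\gamma,\theta)-\zeta(p,0)\ge\tfrac14\mu c_2\nu h\sqrt N-(C\nu+\theta)\|p\| .
$$
This is positive for large $\mu$, so the guarantee fails with probability at least $1/2$. Validity therefore requires $\gamma>\frac12c_2\nu\sqrt{hN}\ge c_0\sqrt m\,r$. $\square$

## References

Batlle, Pau, Pratik Patil, Michael Stanley, Houman Owhadi, Mikael Kuusela. 2023. Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: Resolving the Burrus conjecture. arXiv:2310.02461.

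Dudley, Richard. 1978. Central limit theorems for empirical measures. *Annals of Probability* **6**(6) 899–929.

Gao, Rui. 2023. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research* **71**(6) 2291–2306.

Kannan, Rohit, Güzin Bayraksan, James Luedtke. 2024. Residuals-based distributionally robust optimization with covariate information. *Mathematical Programming* **207** 369–425.

Kontorovich, Aryeh. 2014. Concentration in unbounded metric spaces and algorithmic stability. *International Conference on Machine Learning*.

Le, Tam, Jérôme Malick. 2024. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

Li, Gene, Cong Ma, Nathan Srebro. 2022. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

*Managing Inventory and Pricing with Contextual Robust Optimization.* Online appendix.

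Mammen, Enno. 1996. Empirical process of residuals for high-dimensional linear models. *Annals of Statistics* **24**(1) 307–335.

Mohajerin Esfahani, Peyman, Daniel Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming* **171** 115–166.

Slawski, Martin, Ping Li, Matthias Hein. 2015. Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. arXiv:1504.06305.

Vershynin, Roman. 2018. *High-Dimensional Probability*. Cambridge University Press.

Warren, Hugh. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133** 167–178.

Zhu, Qing, Xian Yu, Güzin Bayraksan. 2024. Residuals-based contextual distributionally robust optimization with decision-dependent uncertainty. arXiv:2406.20004.
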